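\documentclass[leqno,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tv}[1]{{\updownarrow}#1{\updownarrow}}
\begin{document}

\title{The generalized Skorohod problem for an arbitrary maximal monotone operator: Gaussian inputs beyond semimartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve $dX+AX\,dt\ni dM$ for every maximal monotone operator $A$ on a separable Hilbert space, when $M$ is a Gaussian process whose covariance is dominated by that of a Wiener integral. The input need not be a semimartingale. The solution is the limit of the Wong--Zakai approximations and the only zero of a convex functional of Fitzpatrick type. For inputs with stationary increments in infinite dimension, the covariance condition is also necessary. In particular, a fractional Brownian motion can drive all maximal monotone operators exactly when its Hurst index is at least $1/2$.
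\end{abstract}

\section{Preliminaries. Notations}

Let $\HH$ be a real separable Hilbert space and $A:\HH\rightrightarrows\HH$ a maximal monotone operator. Our subject is the generalized Skorohod problem
\begin{equation}\label{gsp}
\left\{\begin{array}{l}
dx(t)+Ax(t)(dt)\ni dw(t),\smallskip\\
x(0)=x_0\in\overline{Dom(A)},\quad t\in[0,T].
\end{array}\right.
\end{equation}
R\u{a}\c{s}canu \& Rotenstein \cite[Theorem 9]{RR} prove that, if $int(Dom(A))\neq\emptyset$, it has a unique solution for each continuous input $w$ with $w(0)=0$. The solution is $\frac12$-H\"older in $w$, for the uniform norm, on bounded equicontinuous sets. They obtain it as a zero of a convex functional built from the function of Fitzpatrick \cite{F}. For finite dimension see also C\'epa \cite{C}.

The interior assumption excludes unbounded linear operators and many natural constraints. R\u{a}\c{s}canu \cite{R} (see \cite[Theorems 13 and 18]{RR}) replaces it by
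\begin{equation}\label{ras}
r_0\|z^*\|_{\mathbb V^*}\le\la z^*,z-h_0\ra+a_1|z|^2+a_2,\quad\forall(z,z^*)\in A,
\end{equation}
where $h_0\in\HH$, $r_0,a_1,a_2>0$, and $\mathbb V$ is a Banach space with separable dual, densely and continuously embedded in $\HH$. The input must then be continuous in $\mathbb V$, or a martingale. Bechtold \& Wichmann \cite{BW} allow $\HH$-valued inputs that are H\"older of order greater than $1/2$, for coercive single-valued operators of polynomial growth on a Gelfand triple. Castaing, Marie \& Raynaud de Fitte \cite{CMR} treat fractional noise for convex sets with interior points in $\mathbb R^d$. Garrido, P\'erez-Aros \& Staudigl \cite{GPS} remove the interior assumption in $\mathbb R^d$ for It\^o equations.

Here \emph{nothing is assumed on $A$ beyond maximal monotonicity}. We solve (\ref{gsp}) for almost every path of any Gaussian process whose covariance is dominated by that of a Wiener integral (Theorem \ref{main}), and we extend the convex characterization of \cite{RR} to this setting (Theorem \ref{fitz}). For stationary increments the class of inputs cannot be enlarged (Theorem \ref{sharp}). It contains processes that fall under neither It\^o's nor Young's calculus. The substitute for It\^o's formula is a trace inequality: the map $w'\mapsto x$ is monotone, and its divergence along the noise has a bound that does not depend on $A$.

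Several ideas are borrowed. The scalar form of our condition on the noise is the notion of Gaussian integrator of Dorogovtsev \cite{D}. Finite-dimensional projections of the noise, and the bound of a variation by an energy, are used in \cite{R,RR}. The reduction to the affine hull of the domain appears in \cite{GPS}. Proposition \ref{pj} is a form of the principle of Br\'ezis \& Ekeland \cite{BE}; see Visintin \cite{V} and Boroushaki \& Ghoussoub \cite{BG} for its extensions to monotone operators.

The rest of this section collects the deterministic and Gaussian tools. Section 2 contains the a priori estimates, the existence theorem and the Fitzpatrick characterization. Section 3 proves the converse.

\subsection{On regular inputs and Fitzpatrick's function}

Let $\mathbb X=C([0,T];\HH)$, with supremum norm $\|\cdot\|_T$, and let $\tv{k}_T$ be the total variation of $k$. Put
\[
\mathbb D=\overline{Dom(A)},\qquad \mathbb W=\{w\in W^{1,1}(0,T;\HH):w(0)=0\}.
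\]
The set $\mathbb D$ is convex, and $\mathbb W$ is normed by the variation.

We use the following facts from Br\'ezis \cite[Chapter III]{B}. For $x_0\in\mathbb D$ and $w\in\mathbb W$, problem (\ref{gsp}) has a unique weak solution $x=\So(x_0,w)\in C([0,T];\mathbb D)$. We write $\So(w)$ when $x_0$ is fixed. It is a uniform limit of Lipschitz strong solutions whose inputs tend to $w$ in $\mathbb W$. It is also the uniform limit of the solutions for the Yosida approximations $A_\varepsilon$. Two weak solutions satisfy, for $s\le t$,
\begin{align}
\tfrac12|x(t)-\hat x(t)|^2&\le\tfrac12|x(s)-\hat x(s)|^2+\int_s^t\la x-\hat x,d(w-\hat w)\ra,\label{mon}\\
|x(t)-\hat x(t)|&\le|x(s)-\hat x(s)|+\int_s^t|w'-\hat w'|\,dr.\label{con}
\end{align}
If $(u,u^*)\in A$, the constant $u$ is a solution for the input $tu^*$. Hence
\begin{equation}\label{theta}
\Theta_{u,u^*}(t):=\int_0^t\la x-u,dw-u^*dr\ra-\tfrac12|x(t)-u|^2+\tfrac12|x_0-u|^2
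\end{equation}
is nondecreasing.

The function $k=x_0+w-x$ may have infinite variation. We therefore define the Fitzpatrick function on paths through step functions:
\[
\mathcal H(y,k)=\sup\sum_{i}\Big[\la u_i,k(t_{i+1})-k(t_i)\ra+\int_{t_i}^{t_{i+1}}\la y(r)-u_i,u_i^*\ra dr\Big],\quad y,k\in\mathbb X.
\]
The supremum runs over all partitions of $[0,T]$ and all $(u_i,u_i^*)\in A$. Thus $\mathcal H$ is a supremum of continuous affine functions on $\mathbb X\times\mathbb X$. For $w\in\mathbb W$ put
\[
j_w(y)=\mathcal H(y,x_0+w-y)+\tfrac12|y(T)|^2-\tfrac12|y(0)|^2-\int_0^T\la y,dw\ra .
\]

\begin{proposition}\label{pj}
We have $j_w(\So(w))=0$. If $y\in C([0,T];\mathbb D)$ and $y(0)=x_0$, then $j_w(y)\ge\frac12\|y-\So(w)\|_T^2$.
\end{proposition}

\begin{proof}
For $y=\So(w)$, the number $j_w(y)$ is the supremum of the sums $\sum_i[\Theta_{u_i,u_i^*}(t_i)-\Theta_{u_i,u_i^*}(t_{i+1})]$, so it is nonpositive. It remains to prove the lower bound.

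Let $j^{s,t}$ be the same expression as $j_w(y)$, formed on $[s,t]$. Let $z$ be a Lipschitz strong solution on $[s,t]$ with input $\tilde w$, and put $z^*=\tilde w'-z'$. Along partitions whose mesh tends to zero, choose tags $r_i\in[t_i,t_{i+1}]$ such that $(z(r_i),z^*(r_i))\in A$ and the step functions with values $z^*(r_i)$ tend to $z^*$ in $L^1$. Such tags exist, as one sees by averaging over them. With $k=x_0+w-y$, the corresponding sums converge to
\[
\big[\la z,k\ra\big]_s^t-\int_s^t\la k,z'\ra dr+\int_s^t\la y-z,z^*\ra dr .
\]
After substituting $k$ and $z^*$ we find
\[
j^{s,t}\ge\big[\tfrac12|y-z|^2\big]_s^t+\int_s^t\la y-z,d(\tilde w-w)\ra .
\]
By approximation, $j^{s,t}\ge[\frac12|y-z|^2]_s^t$ for every weak solution $z$ on $[s,t]$ with input $w$. Starting $z$ from $y(s)$ gives $j^{s,t}\ge0$ and $j^{0,t}\ge\frac12|y(t)-\So(w)(t)|^2$. Finally, $j_w(y)=j^{0,t}+j^{t,T}$.
\end{proof}

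Let $\mathbb L=\operatorname{span}(Dom(A)-Dom(A))$ and let $\Pi$ be the orthogonal projection onto $\overline{\mathbb L}$. Denote by $\mathcal P$ the set of orthogonal projections onto finite-dimensional subspaces of $\mathbb L$. Some sequence in $\mathcal P$ increases to $\Pi$.

\begin{proposition}\label{pdir}
Let $w,z\in\mathbb W$, $x=\So(w)$ and $k=x_0+w-x$.
\begin{itemize}
\item[$(a)$] $\So(w+z)=\So(w+\Pi z)$.
\item[$(b)$] For $P\in\mathcal P$ there is $C=C(P,A,x_0,T)$ such that
\[
\tv{Pk}_T\le C\Big(1+|w(T)|+\|x\|_T+\Big|\int_0^T\la x,dw\ra\Big|\Big).
\]
\item[$(c)$] If $z=Pz$, then $|\int_0^t\la k,dz\ra|\le2\|z\|_T\tv{Pk}_T$. If moreover $(\hat x,\hat k)$ corresponds to the input $w+z$, then
\begin{equation}\label{half}
\|x-\hat x\|_T^2\le\|z\|_T^2+4\|z\|_T\big(\tv{Pk}_T+\tv{P\hat k}_T\big).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$ The difference of two solutions lies in $\overline{\mathbb L}$; apply (\ref{mon}).

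$(b)$ For $(u,u^*),(v,v^*)\in A$ we have
\[
\la v-u,k(t)\ra=\Theta_{u,u^*}(t)-\Theta_{v,v^*}(t)+\int_0^t\big(\la x-u,u^*\ra-\la x-v,v^*\ra\big)dr .
\]
The variation of each $\Theta$ equals its value at $T$, which has the required bound by (\ref{theta}). Each vector of an orthonormal basis of the range of $P$ is a finite combination of vectors $v-u$.

$(c)$ Integration by parts gives the first claim. For the second, insert $\hat x-x=z-\hat k+k$ in the integral of (\ref{mon}).
\end{proof}

\subsection{Gaussian framework}

Fix a separable closed subspace $\mathbb G\subset L^2(\Omega,\mathcal F,\mathbb P)$ of centered Gaussian variables, with orthonormal basis $(\gamma_i)$. A \emph{noise} is a continuous $\HH$-valued process $M$ with $M_0=0$ and $\la M_t,z\ra\in\mathbb G$ for all $t,z$. Independent copies are taken on a product extension of $\Omega$. We write $\|X\|_{S^p}=(\E\|X\|_T^p)^{1/p}$ for the norm of $S^p:=L^p(\Omega;\mathbb X)$. No filtration is needed.

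\begin{definition}\label{dint}
A noise $M$ is an integrator if there is an integrable function $t\mapsto Q_t$, with values in the nonnegative symmetric trace class operators, such that
\begin{equation}\label{dom}
\E\Big(\int_0^T\la f,dM\ra\Big)^2\le\int_0^T\la Q_tf(t),f(t)\ra dt
\end{equation}
for all deterministic step functions $f$. We say that $Q$ dominates $M$, and we put $[M]=\inf_Q(\int_0^T\Tr Q_t\,dt)^{1/2}$.
\end{definition}

If $Q$ and $\hat Q$ dominate $M$ and $\hat M$, then $(1+c)Q+(1+c^{-1})\hat Q$ dominates $M+\hat M$ for every $c>0$. So $[\,\cdot\,]$ satisfies the triangle inequality. For an orthogonal projection $P$, the noise $PM$ is dominated by $PQP$. The noise $M_{\cdot\wedge t}-M_{\cdot\wedge s}$ is dominated by $Q\mathbf 1_{[s,t]}$, and
\begin{equation}\label{inc}
\E|M_t-M_s|^2\le\int_s^t\Tr Q_r\,dr .
\end{equation}

\begin{remark}\label{rex}
A Wiener integral $\int_0^\cdot G\,dB$, with $G$ deterministic and square integrable in Hilbert--Schmidt norm, gives equality in (\ref{dom}) for $Q=GG^*$. A fractional Brownian motion with index $\mathsf h>1/2$ and trace class covariance $Q_0$ is dominated by $2\mathsf hT^{2\mathsf h-1}Q_0$, by Schur's test for the kernel $\mathsf h(2\mathsf h-1)|t-s|^{2\mathsf h-2}$. Sums of such noises are integrators, whatever their correlation. For $1/2<\mathsf h\le3/4$, the sum of a Brownian motion and an independent fractional one is not a semimartingale (Cheridito \cite{Ch}), and it is not H\"older of any order above $1/2$.
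\end{remark}

For an integrator $M$ put $h_i(t)=\E[\gamma_iM_t]$, $\mathcal G_n=\sigma(\gamma_1,\dots,\gamma_n)$ and
\[
M^n=\E[M\,|\,\mathcal G_n]=\sum_{i\le n}\gamma_ih_i .
\]
By Fernique's theorem \cite{Bo} and martingale convergence, $M^n\to M$ in $\mathbb X$ almost surely, and in every $S^p$. Condition (\ref{dom}) reads
\begin{equation}\label{bes}
\sum_i\Big(\int_0^T\la f,dh_i\ra\Big)^2\le\int_0^T\la Q_tf(t),f(t)\ra dt .
\end{equation}
In particular $Q$ dominates $M^n$ and $M^l-M^n$. Taking $f$ equal to suitable unit vectors on disjoint intervals shows that $h_i$ is absolutely continuous, so $h_i\in\mathbb W$. Then (\ref{bes}) extends to bounded measurable $f$.

An integrator is \emph{elementary} if it is a finite sum of elements of $\mathbb W$ with independent standard Gaussian coefficients. Each $M^n$ is elementary.

\section{A generalized Skorohod problem with Gaussian input}

We consider the equation
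\begin{equation}\label{sde}
dX_t+AX_t(dt)\ni dm(t)+dM_t,\qquad X_0=x_0,
\end{equation}
under the hypothesis
\[
(H_G):\quad\left\{\begin{array}{rl}
(i)&A\text{ is maximal monotone,}\smallskip\\
(ii)&x_0\in\mathbb D\text{ and }m\in\mathbb W,\smallskip\\
(iii)&M\text{ is an integrator.}
\end{array}\right.
\]

\subsection{A priori estimates}

The next two propositions concern elementary noises. \emph{It is enough to prove them for $\HH=\mathbb R^d$ and a smooth monotone field $A$ with bounded derivatives of all positive orders.} To see this, first replace $A$ by $A_\varepsilon$. Then replace $A_\varepsilon$ by $P_dA_\varepsilon$ on the range of a projection $P_d$ of rank $d$, with $P_d\uparrow I$, and project the data. Finally mollify the field.

Each step preserves monotonicity and does not increase $[\,\cdot\,]$. The solutions converge uniformly, by \cite{B} in the first step and by Gronwall's lemma in the others. Expectations converge too, since (\ref{con}) gives $\|\So(m+Z)-\So(m)\|_T\le\tv{Z}_T$ at every stage.

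In the smooth case let $x=\So(w)$ and $B_t=\nabla A(x(t))$. Let $\Phi$ solve $\partial_t\Phi(t,s)=-B_t\Phi(t,s)$, $\Phi(s,s)=I$. The derivative of $\So$ at $w$ in the direction $h$ is $t\mapsto\int_0^t\Phi(t,s)dh(s)$. Since $B_t+B_t^*\ge0$, we may set $D_t=(B_t+B_t^*)^{1/2}$, and differentiation shows that
\begin{equation}\label{iso}
\Phi(t,s)^*\Phi(t,s)+\int_s^t\Phi(r,s)^*D_r^2\Phi(r,s)\,dr=I .
\end{equation}
Let $Z=\sum_{i\le n}\gamma_ih_i$ be dominated by $Q$. Applying (\ref{bes}) to the rows of a bounded matrix function $F$ gives
\begin{equation}\label{mat}
\sum_i\Big|\int_0^TF_s\,dh_i(s)\Big|^2\le\int_0^T\Tr(Q_sF_s^*F_s)\,ds .
\end{equation}
As $\Phi^*\Phi\le I$, it follows that
\begin{equation}\label{grad}
\sum_i|\partial_{h_i}\So(w)(t)|^2\le[Z]^2\quad\text{for every }w\in\mathbb W .
\end{equation}

\begin{proposition}\label{ptrace}
Let $Z$ be elementary, $x=\So(m+Z)$ and $\bar x=\So(m)$. Then
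\begin{itemize}
\item[$(a)$] $0\le\E\int_0^T\la x,dZ\ra\le\frac12[Z]^2$, and $\E|x(t)-\bar x(t)|^2\le[Z]^2$ for all $t$;
\item[$(b)$] $\big\|\int_0^T\la x,dZ\ra\big\|_{L^2}\le[Z]\,(\|\bar x\|_T+2[Z])$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $Q$ dominate $Z=\sum_{i\le n}\gamma_ih_i$ and put $q=\int_0^T\Tr Q_tdt$. Define $u:\mathbb R^n\to\mathbb R^n$ by $u_i(\gamma)=\int_0^T\la x,dh_i\ra$, so that $\int_0^T\la x,dZ\ra=\gamma\cdot u(\gamma)$. This map is smooth and Lipschitz, and it is monotone by (\ref{mon}).

$(a)$ The function $v_i=\partial x/\partial\gamma_i$ solves $v_i'+B_tv_i=h_i'$, $v_i(0)=0$. Therefore
\[
2\operatorname{div}u=2\sum_i\int_0^T\la v_i,dh_i\ra=\sum_i|v_i(T)|^2+\int_0^T\sum_i|D_rv_i(r)|^2dr .
\]
For fixed $\gamma$, apply (\ref{mat}) with $F_s=\Phi(T,s)$ and with $F_s=D_r\Phi(r,s)\mathbf 1_{s\le r}$. Fubini's theorem and (\ref{iso}) give the trace inequality
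\begin{equation}\label{div}
0\le\operatorname{div}u\le q/2 .
\end{equation}
Gaussian integration by parts, $\E[\gamma\cdot u]=\E\operatorname{div}u$, proves the first claim. For the second, apply the first on $[0,t]$ and use (\ref{mon}) together with $\E\int_0^t\la\bar x,dZ\ra=0$.

$(b)$ We use the standard identity for the Gaussian divergence \cite[Section 1.3]{N},
\[
\E(\gamma\cdot u-\operatorname{div}u)^2=\E|u|^2+\E\Tr\big((\nabla u)^2\big).
\]
The symmetric part $\Gamma$ of $\nabla u$ is nonnegative. Hence $\Tr((\nabla u)^2)\le\Tr(\Gamma^2)\le(\Tr\Gamma)^2\le q^2/4$. By (\ref{bes}) and $(a)$,
\[
\E|u|^2\le\E\int_0^T\la Q_tx(t),x(t)\ra dt\le q(\|\bar x\|_T+\sqrt q)^2 .
\]
With (\ref{div}) we obtain $\|\gamma\cdot u\|_{L^2}\le\sqrt q\,\|\bar x\|_T+2q$.
\end{proof}

This argument controls only the symmetric part of $\nabla u$, which is not enough to compare two correlated noises. We first add small independent noises that make their laws equal.

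\begin{proposition}\label{pstab}
For elementary $Z,\hat Z$, $p\ge2$ and $t\in[0,T]$,
\[
\|\So(m+Z)(t)-\So(m+\hat Z)(t)\|_{L^p}\le6\sqrt p\,([Z]+[\hat Z])^{1/2}[Z-\hat Z]^{1/2}.
\]
\end{proposition}

\begin{proof}
Put $f(w)=\So(m+w)(t)$. On finite-dimensional subspaces of $\mathbb W$ this function is smooth, with bounded first and second derivatives.

\emph{Step 1.} Let $U=\sum\gamma_iu_i$ and $\hat U=\sum\gamma_i\hat u_i$ be elementary and have the same law. Put
\[
\kappa=\sup_{w,\hat w}\sum_i|\partial_{u_i}f(w)|\,|\partial_{\hat u_i-u_i}f(\hat w)| .
\]
We claim that
\begin{equation}\label{same}
\|f(U)-f(\hat U)\|_{L^p}^2\le2(p-1)\kappa .
\end{equation}
Let $\tilde U$ be a copy of $U$ independent of $(U,\hat U)$. Set $\Psi(w,\hat w)=|f(w)-f(\hat w)|^p$ and
\[
\psi(\theta)=\E\Psi\big(\sqrt\theta\,U+\sqrt{1-\theta}\,\tilde U,\ \sqrt\theta\,\hat U+\sqrt{1-\theta}\,\tilde U\big).
\]
This is Slepian's interpolation. Integration by parts shows that $\psi'$ is half the mean Hessian of $\Psi$, contracted with $\operatorname{Cov}(U,\hat U)-\operatorname{Cov}(\tilde U,\tilde U)$, where $\operatorname{Cov}$ denotes the covariance of the pair. The diagonal blocks of this difference vanish, so
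\[
\psi'(\theta)=\E\sum_i\partial^w_{u_i}\partial^{\hat w}_{\hat u_i-u_i}\Psi\le p(p-1)\kappa\,\psi(\theta)^{1-2/p}.
\]
Here we used H\"older's inequality and the bound $p(p-1)|y|^{p-2}$ for the Hessian of $|y|^p$. Since $\psi(0)=0$, (\ref{same}) follows.

\emph{Step 2.} Let $Y$ be elementary and $w\in\mathbb W$. Apply Step 1, with $m+w$ in place of $m$, to $Y$ and an independent copy. By (\ref{grad}), $\kappa\le[Y]^2$. Jensen's inequality gives
\[
\|f(w+Y)-\E f(w+Y)\|_{L^p}\le\sqrt{2(p-1)}\,[Y].
\]
Proposition \ref{ptrace}$(a)$ gives $|\E f(w+Y)-f(w)|\le[Y]$. Thus
\begin{equation}\label{add}
\|f(w+Y)-f(w)\|_{L^p}\le\sqrt{3p}\,[Y].
\end{equation}

\emph{Step 3.} Let $R=[Z]+[\hat Z]$ and $\delta=[Z-\hat Z]$. We may assume $\delta>0$. Let $(\Sigma,N)$ be a copy of $(\hat Z+Z,\hat Z-Z)$ independent of $(Z,\hat Z)$. With $c=\sqrt{\delta/R}$, put
\[
Y_\pm=\tfrac12(c\Sigma\pm c^{-1}N),\qquad U=Z+Y_+,\qquad\hat U=\hat Z+Y_- .
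\]
Then
\[
\E[Y_+\otimes Y_+-Y_-\otimes Y_-]=\tfrac12\E[\Sigma\otimes N+N\otimes\Sigma]=\E[\hat Z\otimes\hat Z-Z\otimes Z],
\]
so $U$ and $\hat U$ have the same law. Each of $[Y_+]$, $[Y_-]$, $[Y_+-Y_-]$ is at most $\sqrt{R\delta}$. Split the sum defining $\kappa$ between the original Gaussian variables and their copies. By (\ref{grad}) and the Cauchy--Schwarz inequality,
\[
\kappa\le[Z]\,\delta+[Y_+]\,[Y_+-Y_-]\le2R\delta .
\]
Now use (\ref{same}), and use (\ref{add}) conditionally on $(Z,\hat Z)$. We get $\|f(Z)-f(\hat Z)\|_{L^p}\le(2+2\sqrt3)\sqrt{pR\delta}$.
\end{proof}

\begin{proposition}\label{pmax}
There is an absolute constant $C_0$ such that, for elementary $Z,\hat Z$ and $p\ge8$,
\[
\|\So(m+Z)-\So(m+\hat Z)\|_{S^p}\le C_0\sqrt p\,([Z]+[\hat Z])^{\frac12+\frac2p}[Z-\hat Z]^{\frac12-\frac2p}.
\]
\end{proposition}

\begin{proof}
Let $\Delta(t)=|\So(m+Z)(t)-\So(m+\hat Z)(t)|$. For $s\le t$ put
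\[
d(s,t)=|\So(m+Z_{\cdot\wedge t})(t)-\So(m+Z_{\cdot\wedge s})(t)|,
\]
and define $\hat d$ in the same way from $\hat Z$. By (\ref{con}),
\begin{equation}\label{one}
\Delta(t)\le\Delta(s)+d(s,t)+\hat d(s,t).
\end{equation}

Take $R>[Z]+[\hat Z]$ and $\delta=[Z-\hat Z]/R$, which we may assume positive. Choose dominating $Q,\hat Q$ and $\eta>0$ so that $\tau(t)=\int_0^t(\Tr Q_r+\Tr\hat Q_r+\eta)dr$ satisfies $\tau(T)=R^2$. Let $\pi_j$ consist of the points $\tau^{-1}(i2^{-j}R^2)$, $0\le i\le2^j$. For consecutive points $s,t$ of $\pi_j$, Proposition \ref{pstab} gives
\[
\|d(s,t)+\hat d(s,t)\|_{L^p}\le18R\sqrt p\,2^{-j/4}.
\]
Approach any $t$ from the left by its nearest points in $\pi_J,\pi_{J+1},\dots$ Each move is trivial or is one interval of the finer partition. Summing (\ref{one}) and bounding maxima by $\ell^p$-sums, we obtain
\[
\|\sup\nolimits_t\Delta(t)\|_{L^p}\le6R\sqrt{p\delta}\,2^{J/p}+18R\sqrt p\sum_{j>J}2^{j/p-j/4}.
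\]
Choose $J$ with $\delta^{-2}\le2^J<2\delta^{-2}$. The right side is then at most $C_0R\sqrt p\,\delta^{1/2-2/p}$. Let $R\downarrow[Z]+[\hat Z]$.
\end{proof}

Take $\hat Z=0$ and combine the result with (\ref{inc}) and Propositions \ref{pdir}$(b)$ and \ref{ptrace}$(b)$. For $P\in\mathcal P$, elementary $Z$ with $[Z]\le R$, and $k=x_0+m+Z-\So(m+Z)$, we obtain
\begin{equation}\label{bv}
\E\,\tv{Pk}_T^2\le C(P,A,x_0,m,T,R).
\end{equation}

\subsection{Existence and stability}

The following notion is modelled on the generalized solutions of \cite{R,RR}. A description that does not refer to approximate solutions is given in Theorem \ref{fitz}.

\begin{definition}
A sequence of integrators $Z^n$ is an admissible approximation of $M$ if $Z^n\to M$ in $S^2$ and $Z^n$ is dominated by some $Q^n$ with $\int_0^TQ^n_tdt\le\bar Q$, for a single trace class operator $\bar Q$. A process $X$ is a solution of (\ref{sde}) if $\So(m+Z^n)\to X$ in $S^2$ for every admissible approximation by elementary noises.
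\end{definition}

The sequence $(M^n)$ is admissible. So are the piecewise linear interpolations $M^\pi$ along partitions whose mesh tends to zero. Indeed, write $f^\pi$ and $Q^\pi$ for the averages over the intervals of $\pi$. Then $\int\la f,dM^\pi\ra=\int\la f^\pi,dM\ra$, and Jensen's inequality shows that $Q^\pi$ dominates $M^\pi$.

\begin{theorem}\label{main}
Under $(H_G)$, equation (\ref{sde}) has a unique solution $X$, which we denote by $\So(x_0,m+M)$. It takes values in $\mathbb D$ and has the following properties.
\begin{itemize}
\item[$(a)$] For every admissible approximation, $\So(m+Z^n)\to X$ in all $S^p$, $p<\infty$. In particular the pathwise solutions driven by $m+M^\pi$ converge to $X$, and $X$ is adapted to the completed filtration of $M$.
\item[$(b)$] $\E|X_t-\So(m)(t)|^2\le[M]^2$. If $\hat X=\So(\hat x_0,\hat m+\hat M)$ and $p\ge8$, then
\begin{align*}
\|X-\hat X\|_{S^p}\le{}&|x_0-\hat x_0|+\tv{m-\hat m}_T\\
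&+C_0\sqrt p\,([M]+[\hat M])^{\frac12+\frac2p}[M-\hat M]^{\frac12-\frac2p}.
\end{align*}
\item[$(c)$] Let $K=x_0+m+M-X$. For every $v\in\mathbb L$, the variation of $\la v,K\ra$ is square integrable.
\item[$(d)$] If $int(Dom(A))\ne\emptyset$, then $X(\omega)$ is almost surely the solution of \cite[Theorem 9]{RR} for the input $m+M(\omega)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(Z^n)$ be admissible and elementary, and let $P\in\mathcal P$. We have $[(\Pi-P)Z^n]^2\le\Tr((\Pi-P)\bar Q)$. Propositions \ref{pdir}$(a)$ and \ref{pmax} give
\[
\sup_n\|\So(m+Z^n)-\So(m+PZ^n)\|_{S^8}\le C(\bar Q)\big(\Tr((\Pi-P)\bar Q)\big)^{1/8},
\]
and the right side tends to zero as $P\uparrow\Pi$. For fixed $P$, (\ref{half}) and (\ref{bv}) give
\[
\|\So(m+PZ^n)-\So(m+PZ^l)\|_{S^2}^2\le\|Z^n-Z^l\|_{S^2}^2+C\|Z^n-Z^l\|_{S^2},
\]
with $C$ independent of $n,l$. Hence $\So(m+Z^n)$ is a Cauchy sequence in $S^2$. It is bounded in every $S^p$, so it converges in every $S^p$. Two admissible sequences can be interlaced into a third, so the limit $X$ does not depend on the sequence. This proves existence and uniqueness.

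$(a)$ Given a general admissible sequence, truncate the expansion of each $Z^n$ so that both the input and the solution change by less than $1/n$ in $S^p$. The truncations form an admissible elementary sequence, which gives the convergence.

The map $M\mapsto M^\pi$ is linear and continuous from $\{w\in\mathbb X:w(0)=0\}$ to $\mathbb W$. So the expansion of $M^\pi$ converges in $\mathbb W$, and by (\ref{con}) the solution for $M^\pi$ is the pathwise one. Partitions containing $t$ show that $X_t$ depends only on $M|_{[0,t]}$.

$(b)$ Apply Propositions \ref{ptrace}$(a)$ and \ref{pmax}, and (\ref{con}), to $M^n$ and $\hat M^n$. Truncation does not increase $[\,\cdot\,]$, so we may pass to the limit.

$(c)$ Use (\ref{bv}), the lower semicontinuity of the variation and Fatou's lemma.

$(d)$ On $\mathbb W$ both notions of solution are limits of strong solutions, so they agree. Since $M^n\to M$ uniformly almost surely, the continuity of the solution map of \cite{RR} gives the claim.
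\end{proof}

\begin{remark}
The null set can be chosen independently of $x_0$ and $m$. Along a subsequence of partitions, the convergence in $(a)$ holds almost surely on a countable dense subset of $\mathbb D\times\mathbb W$. By (\ref{con}) it then holds on all of $\mathbb D\times\mathbb W$, and the limit map still satisfies (\ref{con}). One may therefore insert any $\mathbb D$-valued random initial condition.
\end{remark}

The rough deterministic inputs of \cite[Theorems 9 and 13]{RR} can be added to the noise. Recall that (\ref{ras}) holds with $\mathbb V=\HH$ when $int(Dom(A))\neq\emptyset$, so the solution maps of those theorems are the case $M=0$ below.

\begin{corollary}
Assume also (\ref{ras}). Let $\mathcal M$ be a bounded equicontinuous subset of $\{m\in C([0,T];\mathbb V):m(0)=0\}$. For $m,\hat m\in\mathcal M$ of class $C^1$,
\[
\|\So(m+M)-\So(\hat m+M)\|_{S^2}\le C\|m-\hat m\|_{C([0,T];\mathbb V)}^{1/2},
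\]
with $C$ independent of $m,\hat m$. Hence $m\mapsto\So(m+M)$ extends by continuity to all continuous $\mathbb V$-valued $m$ with $m(0)=0$.
\end{corollary}

\begin{proof}
Let $x=\So(m+M^n)$ and $k=x_0+m+M^n-x$, and let $\nu$ be the variation of $k$ in $\mathbb V^*$. By \cite[Theorem 13(b)]{RR}, $\|\So(m)\|_T$ is bounded on $\mathcal M$. Proposition \ref{pmax} then bounds $\|x\|_{S^2}$. Integrating (\ref{ras}) along strong solutions and passing to the limit gives
\[
r_0\nu\le\int_0^T\la x-h_0,d(m+M^n)\ra+\tfrac12|x_0-h_0|^2+T(a_1\|x\|_T^2+a_2).
\]
By Proposition \ref{ptrace}$(a)$ and $\E M^n=0$, we get $r_0\E\nu\le C-\E\int_0^T\la k,dm\ra<\infty$.

Write $m$ as a piecewise linear function of variation at most $C(\mathcal M)$ plus a remainder of $\mathbb V$-norm at most $r_0/4$. Then $|\int_0^T\la k,dm\ra|\le C\|k\|_T+r_0\nu/2$, so $\E\nu\le C$. Now use (\ref{half}) in the duality of $\mathbb V$ and $\mathbb V^*$, where its proof is the same, and let $n\to\infty$.
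\end{proof}

\subsection{Fitzpatrick approach}

Let $\mathbb K$ be the closed convex set of $\sigma(\mathbb G)$-measurable $Y\in S^2$ with values in $\mathbb D$ and $Y_0=x_0$. For $Y\in\mathbb K$ define
\begin{align*}
\hat J_n(Y)={}&\E\,\mathcal H(Y,x_0+m+M-Y)+\tfrac12\E|Y_T|^2-\tfrac12|x_0|^2\\
&-\E\int_0^T\la Y,d(m+M^n)\ra,
\end{align*}
and $\hat J(Y)=\limsup_n\hat J_n(Y)$. The function $\mathcal H$ is convex and l.s.c., and it has a continuous affine minorant. By Fatou's lemma, $\E\mathcal H$ is convex and l.s.c.\ on $S^2\times S^2$. Hence each $\hat J_n$ is convex and l.s.c.

The integrals $\int\la Y,dM^n\ra$ are the partial sums of Ogawa's noncausal integral (see \cite[Chapter 3]{N}). Their means take the place of the It\^o correction in \cite[Section 2.2]{RR}. We first show that the tail of the expansion contributes no energy in the limit.

\begin{proposition}\label{ptail}
Let $X^l=\So(m+M^l)$ and $a_{n,l}=\E\int_0^T\la X^l,d(M^l-M^n)\ra$ for $l>n$. Then $a_{n,l}\ge0$ and $\lim_n\sup_{l>n}a_{n,l}=0$.
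\end{proposition}

\begin{proof}
Nonnegativity is Proposition \ref{ptrace}$(a)$, applied conditionally on $\mathcal G_n$. Let $Q$ dominate $M$ and put $\bar Q=\int_0^TQ_tdt$. Let $Z=M^l-M^n$, and let $\tilde Z$ be a copy of $Z$ independent of $\mathbb G$. Fix $P\in\mathcal P$ and set
\[
P'=\Pi-P,\qquad U_0=2P(Z+\tilde Z),\qquad U_1=2P'(Z-\tilde Z).
\]
Since $Z+\tilde Z$ and $Z-\tilde Z$ are independent, so are $M^n$, $U_0$ and $U_1$. Moreover
\[
U:=U_0+U_1=2\Pi Z+2(P-P')\tilde Z .
\]
Let $\tilde X=\So(m+M^n+U)$ and $\tilde K=x_0+m+M^n+U-\tilde X$.

We have $X^l=\So(m+M^n+\Pi Z)$. This process is independent of $\tilde Z$, and $(I-\Pi)X^l$ is a deterministic constant. Hence, by (\ref{mon}),
\[
a_{n,l}=\E\int_0^T\la X^l,d(U-\Pi Z)\ra\le\E\int_0^T\la\tilde X,d(U-\Pi Z)\ra\le\E\int_0^T\la\tilde X,dU\ra .
\]
The last step is the lower bound of Proposition \ref{ptrace}$(a)$ for the noise $2\Pi Z$, given $(M^n,\tilde Z)$. Its upper bound for the noise $U_1$, given $(M^n,U_0)$, yields
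\[
\E\int_0^T\la\tilde X,dU_1\ra\le\tfrac12[U_1]^2\le4\Tr(P'\bar Q).
\]
By independence and Proposition \ref{pdir}$(c)$,
\begin{align*}
\E\int_0^T\la\tilde X,dU_0\ra&=\tfrac12\E|U_0(T)|^2-\E\int_0^T\la\tilde K,dU_0\ra\\
&\le\tfrac12\|U_0\|_{S^2}^2+2\|U_0\|_{S^2}\big(\E\tv{P\tilde K}_T^2\big)^{1/2}.
\end{align*}
As $[M^n+U]^2\le9\Tr\bar Q$, (\ref{bv}) bounds the last factor uniformly in $n,l$. Also $\|U_0\|_{S^2}\le\sqrt8\,\|M^l-M^n\|_{S^2}\to0$. Thus $\limsup_n\sup_{l>n}a_{n,l}\le4\Tr(P'\bar Q)$. Let $P\uparrow\Pi$.
\end{proof}

\begin{theorem}\label{fitz}
Assume $(H_G)$ and let $X$ be the solution of (\ref{sde}). Then $\hat J:\mathbb K\to[0,+\infty]$ is convex, and
\begin{itemize}
\item[$(a)$] $\hat J(Y)\ge\frac12\|Y-X\|_{S^2}^2$ for every $Y\in\mathbb K$;
\item[$(b)$] $\hat J(Y)=0$ if and only if $Y=X$.
\end{itemize}
The same holds for the l.s.c.\ envelope of $\hat J$. In particular the minimum point does not depend on the basis $(\gamma_i)$.
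\end{theorem}

\begin{proof}
$(a)$ Let $Y^n=\E[Y|\mathcal G_n]\in\mathbb K$. Replacing $Y$ by $Y^n$ does not change the last term of $\hat J_n$. The conditional Jensen inequality and Proposition \ref{pj} give
\[
\hat J_n(Y)\ge\E\,j_{m+M^n}(Y^n)\ge\tfrac12\|Y^n-X^n\|_{S^2}^2 .
\]
Since $Y^n\to Y$ and $X^n\to X$ in $S^2$, the bound follows. The functional $\hat J$ is convex, being an upper limit of nonnegative convex functionals.

$(b)$ Put $K^l=x_0+m+M^l-X^l$. The identity $j_{m+M^l}(X^l)=0$ gives
\[
\E\mathcal H(X^l,K^l)+\tfrac12\E|X^l_T|^2-\tfrac12|x_0|^2-\E\int_0^T\la X^l,d(m+M^n)\ra=a_{n,l}.
\]
Lower semicontinuity yields $\hat J_n(X)\le\liminf_la_{n,l}$. By Proposition \ref{ptail}, $\hat J(X)=0$. The converse follows from $(a)$.

The envelope is convex and lies between $\hat J$ and the continuous lower bound in $(a)$, so it has both properties.
\end{proof}

\section{Inputs with stationary increments}

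We now show that hypothesis $(H_G)$-$(iii)$ cannot be weakened when the increments are stationary. We do not claim its necessity for other Gaussian inputs.

Two classical results are needed. First, let $N$ be a centered, mean square continuous, $\mathbb R^d$-valued process with stationary increments. It has a nonnegative Hermitian matrix measure $\sigma$ such that
\begin{equation}\label{spec}
\E\Big|\int\la g,dN\ra\Big|^2=\int_{\mathbb R}\la\sigma(d\mu)\hat g(\mu),\hat g(\mu)\ra,\qquad\hat g(\mu)=\int e^{i\mu s}g(s)ds,
\end{equation}
for $\mathbb C^d$-valued step functions $g$ (see Yaglom \cite{Y}). Second, for finitely many nonnegative Hermitian matrices $\Sigma_j$, semidefinite duality gives (Yuen, Kennedy \& Lax \cite{YKL})
\begin{equation}\label{dual}
\min\{\Tr Q:Q\ge\Sigma_j\ \forall j\}=\max\Big\{\sum_j\Tr(\Sigma_jE_j):E_j\ge0,\ \sum_jE_j=I\Big\}.
\end{equation}

\begin{theorem}\label{sharp}
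Let $\dim\HH=\infty$. Let $M$ be the restriction to $[0,T]$ of a continuous centered Gaussian process on $\mathbb R$ with stationary increments and $M_0=0$. The following are equivalent:
\begin{itemize}
\item[$(a)$] $M$ is an integrator;
\item[$(b)$] for every maximal monotone $A$ on $\HH$ and every $x_0\in\mathbb D$, the solutions $\So(x_0,M^\pi)$ converge uniformly in probability along the dyadic partitions.
\end{itemize}
If $(a)$ fails, there is a linear skew-adjoint $A$ for which, almost surely, $|\So(0,w^n)(T)|\to\infty$ for every sequence $w^n\in\mathbb W$ converging uniformly to $M(\omega)$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, only the last assertion needs a proof. Write $\HH=\HH_1\oplus\HH_2$ with both summands infinite-dimensional, and let $P_1,P_2$ be the projections. One of the two components of $M$, say $N=P_1M$, is not an integrator. In the complexification $\HH_1^{\mathbb C}$ put
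\[
N(\lambda)=\int_0^Te^{i\lambda s}dN_s,\qquad\la\Sigma_\lambda z,z\ra=\E|\la z,N(\lambda)\ra|^2,\qquad\lambda\in\mathbb R .
\]

\emph{Step 1: no trace class operator $Q$ satisfies $Q\ge\Sigma_\lambda$ for all $\lambda$.} Suppose that one does, and write $|z|_Q=\la Qz,z\ra^{1/2}$. Let $f$ be an $\HH_1$-valued step function on $[0,T]$. Let $\sigma$ be the spectral measure of the projection of $N$ onto the span of the values of $f$.

Apply (\ref{spec}) and Fatou's lemma to step approximations of $e^{-i\lambda s}z\mathbf 1_{[0,T]}(s)$. Since $|\int_0^Te^{i\theta s}ds|\ge T/2$ for $|\theta|\le1/T$, we get $\la\sigma(I)z,z\ra\le4T^{-2}|z|_Q^2$ for every interval $I=[a,a+1/T)$. For $\mu\in I$,
\[
\hat f(\mu)=T\int_I\hat f(\nu)d\nu+\int_I\big(T(\nu-a)-\mathbf 1_{\nu>\mu}\big)\hat f'(\nu)d\nu,
\]
and the scalar kernel has modulus at most one. By Minkowski's inequality,
\[
\Big(\int_I\la\sigma(d\mu)\hat f,\hat f\ra\Big)^{1/2}\le\frac2T\int_I\big(T|\hat f|_Q+|\hat f'|_Q\big)d\nu .
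\]
Square, use the Cauchy--Schwarz inequality, and sum over a tiling of $\mathbb R$ by such intervals. Plancherel's identity then gives
\[
\E\Big(\int_0^T\la f,dN\ra\Big)^2\le\frac{32\pi}T\int_0^T|f|_Q^2\,ds .
\]
So a multiple of $\operatorname{Re}Q$ dominates $N$, a contradiction.

\emph{Step 2: choice of frequencies.} Consider the finite sums $\sum_j\Tr(\Sigma_{\lambda_j}E_j)$ with $E_j\ge0$ and $\sum_jE_j\le I$. They are unbounded. Otherwise, apply (\ref{dual}) to the first $d$ rational frequencies, compressed to the first $d$ basis vectors. The resulting operators $Q_d$ have bounded traces. A weak limit point is of trace class and majorizes $\Sigma_\lambda$ for rational $\lambda$, hence for all $\lambda$ by continuity. This contradicts Step 1.

For each $r\ge1$ take a family whose sum exceeds $2^r$, and multiply it by $2^{-r}$. Join these families and add one operator to make the total equal to $I$. We obtain sequences $(\lambda_j)$ and $(E_j)$ with
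\[
E_j\ge0,\qquad\sum_jE_j=I,\qquad\sum_j\E|E_j^{1/2}N(\lambda_j)|^2=\infty .
\]
We also include one index for which $E_j=0$.

\emph{Step 3: the operator.} Regard $\tilde\HH=\ell^2(\HH_1^{\mathbb C})$ as a real Hilbert space. The map $\iota_1z=(E_j^{1/2}z)_j$ is an isometry of $\HH_1$ onto a subspace of infinite codimension. Let $\iota_2$ be a linear isometry of $\HH_2$ onto the orthogonal complement. Then $O_\pm=\iota_1P_1\pm\iota_2P_2$ are isometries of $\HH$ onto $\tilde\HH$.

Let $\Lambda(z_j)_j=(i\lambda_jz_j)_j$ on its maximal domain, and $A_\pm=O_\pm^{-1}\Lambda O_\pm$. These operators are skew-adjoint, hence maximal monotone. For $A_\pm$ and $w\in\mathbb W$, variation of constants gives
\[
|\So(0,w)(T)|^2=\sum_j|c_j^\pm(w)|^2,\qquad c_j^\pm(w)=\int_0^Te^{i\lambda_js}\,d(O_\pm w)_j(s).
\]
By integration by parts, each $c_j^\pm$ is continuous for the uniform norm. We have $c_j^+(M)+c_j^-(M)=2E_j^{1/2}N(\lambda_j)$, so $\sum_j\E|c_j^\pm(M)|^2=\infty$ for one of the two signs. By the zero-one law and Fernique's theorem \cite{Bo}, $\sum_j|c_j^\pm(M)|^2=\infty$ almost surely for that sign. Fatou's lemma for series completes the proof.
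\end{proof}

\begin{corollary}
Let $\dim\HH=\infty$, and let $M$ be a fractional Brownian motion with Hurst index $\mathsf h\in(0,1)$ and nonzero trace class covariance. Property $(b)$ of Theorem \ref{sharp} holds if and only if $\mathsf h\ge1/2$.
\end{corollary}

\begin{proof}
For $\mathsf h\ge1/2$ use Remark \ref{rex}. For $\mathsf h<1/2$, the sums $\sum_i\E|M_{t_{i+1}}-M_{t_i}|^2$ are unbounded over the uniform partitions. By (\ref{inc}), $M$ is then not an integrator.
\end{proof}

\begin{remark}
H\"older regularity cannot replace (\ref{dom}). Take $e\neq0$ in $\HH$, independent standard Gaussian variables $\gamma_j,\gamma_j'$, and
\[
M_t=e\sum_{j\ge1}j2^{-j}\big(\gamma_j\sin2^jt+\gamma_j'(1-\cos2^jt)\big).
\]
This noise has stationary increments and is H\"older of every order below one. For $f(t)=e\cos2^jt$, the left side of (\ref{bes}) grows at least like $j^2$, while the right side is bounded. So the last assertion of Theorem \ref{sharp} applies to $M$, although its paths are smoother than those of any fractional Brownian motion.
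\end{remark}

\end{document}
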